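# Refractory period in slowly driven networks of excitable nodes: metastable criticality, Potts symmetry and the onset of oscillations

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been proposed that a refractory period widens the critical point of an excitable network into an extended scaling region. We decide this question for a driven version of the model. Links transmit independently, well-separated pulses stimulate each quiescent node with probability $1-e^{-\eta}$, and a node that fires misses the next $m$ pulses.

On well-mixed networks of $N\to\infty$ nodes, which include dense random directed graphs, the extended region exists but is metastable. For every coupling $\lambda>1$ and weak drive $m^{-2}\ll\eta\ll m^{-1}$, a desynchronized initial state organizes itself to branching ratio $1-\delta$, where $\delta\sim m\eta/(\lambda-1)$, with avalanche exponent $3/2$. This state lasts for $e^{\Gamma N+o(N)}$ pulses, where $\Gamma\sim2\delta^3/(3\lambda)$. It then gives way to periodic bursts, which form the stationary state. For all $m$ and $\eta$ we locate the onset of bursting, which is continuous for $m=1$ and discontinuous for $m\ge2$.

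The proofs rest on a Potts-type permutation symmetry among $m+1$ consecutive pulses, which is exact whenever the weights are symmetric. On large boxes of $\mathbb Z^d$, $d\ge2$, we use it to show that the onset of oscillations tends to the bond percolation threshold as $m\eta\to0$. We also show that synchrony between neighbors jumps discontinuously when $m(1-e^{-\eta})$ is large.

## Introduction

Networks of excitable nodes are used to describe fires, epidemics and neuronal tissue. In the cortex, activity is organized in avalanches with a size exponent close to $3/2$, the value for a critical branching process [1]. Standard network models reproduce this law when the largest eigenvalue $\lambda$ of the weight matrix equals one [2,3]. A central problem is to explain how it can appear without such tuning.

Moosavi, Montakhab and Valizadeh suggested that refractoriness is enough [4]. Their mean-field calculations and simulations show a subcritical regime, a scaling region $1<\lambda<\lambda_p$, and an oscillating regime. Later work has built on this picture [5]. The avalanches in the scaling region, however, are excursions of a sustained signal above a threshold, and such excursions can have power-law statistics for reasons unrelated to criticality [6].

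Similar questions arise for other systems without a conservation law, where the existence of self-organized criticality is disputed [7]. It has been proved for a mean-field forest-fire model [8], whereas deterministic regrowth is known to favor synchronization [9,10]. The closest precedent is the pulse-coupled network of DeVille, Peskin and Spencer, whose mean-field limit can have both an asynchronous and a synchronous attractor [11]. A mean-field limit alone does not say which attractor carries the stationary state, or how long the other survives.

Here we answer these questions for a refractory network driven by separated pulses, so that avalanches are true causal cascades. On well-mixed networks we determine the stationary phase diagram and the exact exponential lifetime of the asynchronous state (Theorem 1). Under weak drive this state becomes critical for every $\lambda>1$, but it is not the stationary one (Theorem 2). For symmetric weights the underlying symmetry is exact (Proposition 3). This lets us prove collective oscillations and a discontinuous transition in finite dimensions (Theorems 4 and 5).

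Several tools are borrowed. The factorization behind Proposition 3 is of the kind known for queues with batch service [12], and it resembles cluster Monte Carlo algorithms [13]. Our phase diagram parallels that of the mean-field random-cluster model [14]. The lifetime calculation follows the strategy of Freidlin and Wentzell [15]. Theorem 5 adapts the contour method for the Potts model with many states [16,17].

The next section defines the model. We then treat well-mixed networks, symmetric networks and lattices, in that order. The two lattice proofs follow the concluding remarks, in the Appendix.

## Model

Let $V$ be a set of $N$ nodes, and let $w_{ij}\ge0$ be the weight of the link from $j$ to $i$, with $w_{ii}=0$. As in [4], a node that is not refractory fires with probability $f(y)$, where $y$ is its total input from the nodes that fired one step earlier. We depart from [4] in two ways.

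First, we take $f(y)=1-e^{-y}$. Each link then transmits independently with probability $p_{ij}=1-e^{-w_{ij}}$, which is the rule of Kinouchi and Copelli [2].

Second, every $T_0\ge2N$ steps all nodes receive an external input $\eta>0$. The refractory period is $mT_0+N$ steps, for an integer $m\ge1$. A cascade lasts at most $N$ steps, so a node that fires after one pulse misses exactly the next $m$ pulses and their cascades.

We call a pulse together with its cascade a *round*, count time in rounds, and put $q=m+1$. Let $C_t$ be the set of nodes that fire in round $t$, and let $x_t=|C_t|$. The *pool* of excitable nodes is
$$Q_t=V\setminus(C_{t-1}\cup\dots\cup C_{t-m}).$$
In round $t$, each node of $Q_t$ is stimulated with probability $1-e^{-\eta}$ and each link inside $Q_t$ is open with probability $p_{ij}$, all independently. The *avalanche* of a stimulated node is the set that it reaches along open links, and $C_t$ is the union of the avalanches.

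Write $w_i(C)=\sum_{j\in C}w_{ij}$, and let $R(C)$ be the probability that all of $C$ fires when the pool is $C$. Then
$$P(C_t=C\mid Q_t=Q)=R(C)\exp\Big(-\sum_{i\in Q\setminus C}\big(\eta+w_i(C)\big)\Big).\tag{1}$$
The last $m$ fired sets form an irreducible aperiodic Markov chain, so there is a unique stationary state.

A sequence of networks is *well mixed with coupling* $\lambda>0$ if the row sums of $w$ are uniformly bounded and
$$\max_{i,j}w_{ij}\to0,\qquad \big\|w-\tfrac{\lambda}{N}J\big\|_{\rm op}\to0,\tag{2}$$
where $J$ is the matrix of ones. Symmetry is not required. The random directed graphs of [4], at fixed link density and with mean weight $\lambda/\langle k\rangle$, satisfy (2) almost surely. Their entries are independent and $O(1/N)$, so the norm in (2) is $O(N^{-1/2})$.

## Results

### Mean-field analysis

In this and the next two subsections the network is well mixed, and $N\to\infty$ with $m,\eta,\lambda$ fixed. Put
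$$n=N/\lambda,\qquad u_t=x_t/n,\qquad c_t=|Q_t|/n=\lambda-\sum_{k=1}^m u_{t-k}.$$
We will see that $c_t$ is the branching ratio in round $t$. We call $z_t=(u_{t-1},\dots,u_{t-m})$ the *state* and $(u_t,\dots,u_{t-m})$ the *window* of round $t$. All estimates are uniform in the underlying sets of nodes.

**Lemma 1.** *Uniformly in the past and in the possible values of $u$,*
$$P(u_t=u\mid\text{past})=e^{-nI(u,c_t)+o(N)},\tag{3}$$
*where*
$$I(u,c)=u\log\frac{u}{c(1-e^{-\eta-u})}+(c-u)\log\frac{c-u}{c\,e^{-\eta-u}}.$$

*Proof.* Give each $i\in C$ independent exponential clocks of rates $\eta$ and $w_{ij}$, $j\in C$. The stimulus or link is present if its clock rings before time one. For all of $C$ to fire, some clock must ring at every node. This has probability $\prod_{i\in C}(1-e^{-\eta-w_i(C)})$.

Condition on that event, and let each node point to the source of its first clock. The pointers are independent, and $i$ points to $j$ with probability $P_{ij}=w_{ij}/(\eta+w_i(C))$. If they form no cycle, all of $C$ fires. By the directed matrix-tree theorem, this has probability $\det(\mathrm{Id}-P)$.

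The row sums of $P$ are at most a constant $\beta<1$, so $\operatorname{tr}P^k\le N\beta^{k-1}\max P_{ij}$. Hence $\log\det(\mathrm{Id}-P)=-\sum_k\operatorname{tr}P^k/k=o(N)$, and
$$R(C)=e^{o(N)}\prod_{i\in C}\big(1-e^{-\eta-w_i(C)}\big).$$
By (2), $\sum_i\big|w_i(C)-|C|/n\big|=o(N)$ uniformly in $C$. Since $\eta>0$, replacing every $w_i(C)$ by $u$ changes (1) by a factor $e^{o(N)}$. Summing over $C$ and using Stirling's formula gives (3). ∎

Define
$$\varphi(u)=\frac{u}{e^{\eta+u}-1},\qquad \psi(y)=\log y-y,\qquad A(a)=\int_0^a\psi,\qquad B(u)=\int_0^u\psi\circ\varphi .$$
Note that $0\le\varphi<1$ and that $\psi$ increases on $(0,1]$. Explicitly,
$$A(a)=a\log a-a-\frac{a^2}2,\qquad B(u)=u\log\frac{u}{1-e^{-\eta-u}}-(1+\eta)u-\frac{u^2}2 .$$
Therefore $I(u,c)=B(u)+A(c-u)-A(c)+\eta c$. For a state $z$ with pool $c$, and for a window with remainder $a=\lambda-\sum_{k=0}^mu_k$, set
$$H(z)=A(c)-\eta c+\sum_{k=1}^mB(z_k),\qquad F=A(a)+\sum_{k=0}^mB(u_k).$$
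Every possible step then satisfies
$$H(z_t)+I(u_t,c_t)=F(u_t,\dots,u_{t-m})=H(z_{t+1})+I(u_{t-m},c_{t+1}).\tag{4}$$
The analysis rests on this identity and on the invariance of $F$ under all permutations of the $q$ rounds.

The function $I$ is continuous and equals $c$ times a relative entropy. It is nonnegative, and it vanishes exactly when $c=u+\varphi(u)$. The right side increases from $0$ to $\infty$, and we call its inverse $U$. The *mean-field map* is $u_t=U(c_t)$. By (4), $H$ does not increase along its orbits.

Put $b=U(1)$, so that $b=1-e^{-\eta-b}$. The derivative $\varphi'(u)$ has the sign of $1-e^{-\eta-u}-u$. Hence $\varphi$ increases up to $b$ and decreases afterwards. From $\varphi(U(c))=c-U(c)=ce^{-\eta-U(c)}$ we obtain
$$\psi\big(\varphi(U(c))\big)=\psi(c)-\eta.\tag{5}$$

The pairs of distinct points with the same value of $\psi$ are
$$c_-(g)=\frac g{e^g-1}<1<c_+(g)=c_-(g)+g,\qquad g>0.$$
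By (5), the pairs with the same value of $\varphi$ are $u_\pm(g)=U(c_\pm(g))$. They satisfy $u_-<b<u_+$ and $u_+-u_-=g$.

The map has one fixed point. Its branching ratio $c_*(\lambda)$ solves $c+mU(c)=\lambda$. Define
$$\lambda_p=1+mb,\qquad \Lambda(g)=c_-(g)+mU(c_-(g))+g,\qquad \lambda_s=\min_{g\ge0}\Lambda(g).\tag{6}$$
Thus $c_*<1$ exactly when $\lambda<\lambda_p$.

The function $\Lambda$ is strictly convex. Indeed, $\varphi''(u)$ has the sign of $u-2\tanh\frac{\eta+u}2$, which is negative for $u\le b$ because there $u\le1-e^{-\eta-u}$. So $U$ is convex and increasing on $[0,1]$, while $c_-$ is strictly convex. Also $U'(1)=1$ and $c_-'(0)=-1/2$, which give
$$\Lambda(0)=\lambda_p,\qquad \Lambda'(0)=\frac{1-m}2.$$

Since $\Lambda>c_+\ge1$, we have $\lambda_s=\lambda_p$ for $m=1$ and $1<\lambda_s<\lambda_p$ for $m\ge2$. For $\lambda>\lambda_s$, let $g_2$ be the largest root of $\Lambda(g)=\lambda$. For $\lambda_s<\lambda<\lambda_p$ there is one more root, $g_1\in(0,g_2)$.

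A *cycle* is an orbit of the map with $u_{t+q}=u_t$. On a cycle, $H$ and $F$ are constant and equal. The *bursting cycle* has one entry $u_+(g_2)$ and $m$ entries $u_-(g_2)$ in each period. The *wells* are the fixed point, when $\lambda<\lambda_p$, and the bursting cycle, when $\lambda>\lambda_s$. We leave aside the single case $m=1$, $\lambda=\lambda_p$.

**Lemma 2.**

*(i) There are finitely many cycles, and every accumulation point of an orbit lies on one of them.*

*(ii) If a cycle is not a well, there are states arbitrarily close to it with smaller $H$.*

*(iii) Let $\Lambda(g)=\lambda\le\lambda_p$. The value of $F$ on the cycle with one entry $u_+(g)$, minus its value at the fixed point, is*
$$E(g)=\int_0^g\big[\psi(c_-(y))-\psi(c_*(\lambda-y))\big]\,dy.\tag{7}$$
*The integrand has the sign of $\Lambda(y)-\lambda$.*

*Proof.* (i) The accumulation set is invariant, and $H$ is constant on it. There (4) gives $I(u_{t-m},c_{t+1})=0$, that is, $u_{t+1}=u_{t-m}$.

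A $q$-periodic sequence is an orbit exactly when $\varphi(u_t)=a$ for every $t$. So a nonconstant cycle has $k$ entries $u_+(g)$ and $q-k$ entries $u_-(g)$, where $1\le k\le m$ and $\Lambda(g)+(k-1)g=\lambda$. By strict convexity there are at most two roots for each $k$.

(ii) Since $H\le F$, it suffices to find nearby windows with smaller $F$. We have $B''<0$ on $(b,\infty)$. So if two entries of a cycle exceed $b$, moving a little mass from one to the other lowers $F$. This covers $k\ge2$, and also the fixed point for $\lambda>\lambda_p$.

Now let $\Lambda(g)=\lambda$ with $g\ge0$. For $y>0$ near $g$, take the window with one entry $u_+(y)$ and $m$ entries $u(y)$, where $u(y)<b$ solves
$$\varphi(u)+mu=\lambda-u_+(y).$$
The number $u_-(y)$ solves the same equation with $\Lambda(y)$ in place of $\lambda$. Along this curve,
$$\frac{dF}{dy}=u_+'(y)\big[\psi(\varphi(u_-(y)))-\psi(\varphi(u(y)))\big],\tag{8}$$
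which therefore has the sign of $\Lambda(y)-\lambda$. So $F$ falls on both sides of $g_1$. It also falls to the left of the double root at $\lambda=\lambda_s$, and to the right of $g=0$ at $\lambda=\lambda_p$. These are all the remaining cases.

(iii) Let $F_*(\lambda)$ be the value at the fixed point. There $A'$ and $B'$ both equal $\psi(c_*)-\eta$, so $F_*'=\psi(c_*)-\eta$. The value on the cycle is
$$F_*(\lambda-g)+B(u_+(g))-B(u_-(g)).$$
By (5), the derivative of $B(u_+(y))-B(u_-(y))$ is $\psi(c_-(y))-\eta$. This proves (7). Finally, $c_-(y)>c_*(\lambda-y)$ exactly when $\Lambda(y)>\lambda$. ∎

For $m\ge2$, the quantity $E(g_2)$ is positive at $\lambda=\lambda_s$ and negative at $\lambda=\lambda_p$. It decreases strictly in between, because the integrand decreases with $\lambda$ and vanishes at $g_2$. We define $\lambda_c\in(\lambda_s,\lambda_p)$ by $E(g_2)=0$. For $m=1$ we put $\lambda_c=\lambda_p$.

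When $\lambda_s<\lambda<\lambda_p$ there are two wells. We then call the cycle with one entry $u_+(g_1)$ the *saddle*, and write $F^\dagger$ for its value. By (7), both wells lie strictly below it. Put $u^\dagger=u_+(g_1)$, $c^\dagger=c_+(g_1)$, and
$$\mathcal D=\{z:\ \max_kz_k<u^\dagger,\ c<c^\dagger\}.$$
The fixed point lies in $\mathcal D$, and the bursting cycle lies outside its closure.

**Lemma 3.** *Every step that enters or leaves $\mathcal D$ has $F\ge F^\dagger$. Moreover, $H\ge F^\dagger$ on $\overline{\mathcal D}\setminus\mathcal D$.*

*Proof.* Let $a^\dagger=\varphi(u^\dagger)$. Subtract the linear function of slope $\psi(a^\dagger)$ from $A$ and $B$, and call the results $\tilde A$ and $\tilde B$. This changes $F$ by a constant. On $[0,u^\dagger]$, the function $\tilde B$ is smallest at $u_-(g_1)$. The function $\tilde A$ decreases on $[0,a^\dagger]$. It increases on $[a^\dagger,c^\dagger]$, because $\psi$ is concave and $\psi(c^\dagger)=\psi(a^\dagger)+\eta$. Consequently:

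$(*)$ A window with largest entry $u^\dagger$ and with $a\le c^\dagger$ has $F\ge F^\dagger$.

For $z\in\overline{\mathcal D}\setminus\mathcal D$, apply $(*)$ to the window $(U(c),z)$, whose value is $H(z)$. This proves the second claim.

Now consider a step out of $\mathcal D$, from pool $c$, with new entry $u$ and oldest entry $u'$. Suppose first that $u\ge u^\dagger$. For $y>U(c)$ we have $c-y<\varphi(y)$, and so
$$\partial_yI(y,c)=\psi(\varphi(y))-\psi(c-y)>0.$$
Since $U(c)<u^\dagger$, lowering $u$ to $u^\dagger$ does not raise $F$, and $(*)$ applies.

If instead $u<u^\dagger$, the new pool satisfies $a+u'\ge c^\dagger$. Then $a^\dagger<c^\dagger-u'\le a<c^\dagger$, and
$$\tilde A(a)+\tilde B(u')\ge\tilde A(c^\dagger-u')+\tilde B(u')\ge\tilde A(a^\dagger)+\tilde B(u^\dagger).$$
The last inequality is $I(u',c^\dagger)\ge0=I(u^\dagger,c^\dagger)$. Each of the other $m$ entries contributes at least $\tilde B(u_-(g_1))$, so $F\ge F^\dagger$.

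A step into $\mathcal D$, read backwards, is a step out of $\mathcal D$ with the same value of $F$. ∎

### Stationary state and lifetime of the asynchronous state

Call a state *staggered* if its pool satisfies $c\le1$ and all its entries are at most $b$. This is the precise meaning of a desynchronized initial state.

**Theorem 1.** *Fix $m\ge1$ and $\eta>0$, and take well-mixed networks with coupling $\lambda$.*

*(a) As $N\to\infty$, the stationary law of $z_t$ concentrates on the fixed point if $\lambda<\lambda_c$, and on the bursting cycle if $\lambda>\lambda_c$. As $\lambda\downarrow\lambda_c$, the amplitude $g_2/\lambda$ of the oscillation of $x_t/N$ tends to zero if $m=1$, and to a positive limit if $m\ge2$.*

*(b) Let $m\ge2$ and $\lambda_s<\lambda<\lambda_p$, and put $\Gamma=E(g_1)/\lambda$. Start from any staggered state. If $t_N\to\infty$ and $\limsup N^{-1}\log t_N<\Gamma$, then $z_{t_N}$ tends to the fixed point in probability. The first time $\tau_N$ at which the state enters a fixed, sufficiently small neighborhood of the bursting cycle satisfies*
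$$N^{-1}\log\tau_N\to\Gamma\quad\text{in probability}.$$

*Proof.* The *cost* of a set of steps is the sum of $I(u_t,c_t)$ over them. By (4), the value of $F$ at the last step of a path is at most the initial value of $H$ plus the cost of the path. Lemma 1 has two consequences.

(P1) For a deterministic set of boundedly many steps, the probability that the cost is at least $h$ is at most $e^{-nh+o(N)}$. This holds because $\mathbb E[e^{nI(u_t,c_t)}\mid\text{past}]\le e^{o(N)}$.

(P2) Suppose that each state of a compact set is joined to an open set $O$ by a path of cost less than $h$. Then, for large $N$, the chain goes from any of these states to $O$ in a bounded time with probability at least $e^{-nh}$. To see this, describe a path by the fractions $u_t/c_t$. Its cost and endpoint depend continuously on these fractions and on the initial state. Compactness and (3) then give the claim.

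*Descent.* Two states close to the same cycle are joined by a path of small cost, since the path can stay close to the cycle. Starting anywhere, follow the map until the state is very close to a cycle. If the cycle is a well, move onto it. Otherwise move to a nearby state where $H$ is below the value on the cycle, and repeat. The procedure ends by Lemma 2. So every state is joined to some well at arbitrarily small cost.

If there are two wells, call $\mathcal D$ and its complement the two *sides*. If there is one well, its side is the whole state space, and we set $F^\dagger=\infty$. Fix a well $\mathcal W$. For $0<h<F^\dagger-H(\mathcal W)$, let $\Omega_h$ be the set of states on its side with $H\le H(\mathcal W)+h$. By Lemma 3, this is a compact neighborhood of $\mathcal W$, and cheap descents from it end at $\mathcal W$. In particular, $H\ge H(\mathcal W)$ on $\Omega_h$.

If equality holds at a state, then $H$ is constant along its orbit, so the state lies on a cycle. That cycle must be a well, since otherwise a cheap path would lower $H$ without changing side. Hence $\Omega_h$ shrinks to $\mathcal W$ as $h\to0$.

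*Crossing.* Suppose there are two wells. Drop one small entry from the windows in (8). This gives states on both sides, arbitrarily close to the saddle, with $H<F^\dagger$.

Take a cheap descent to $\mathcal W$ from such a state on its side, and read it backwards. By (4), the reversed path costs at most $F^\dagger-H(\mathcal W)$ plus the cost of the descent. The wells and the saddle are invariant under reversal, so this path leads from $\mathcal W$ to a state near the saddle. From there move cheaply to the other side and descend. Thus the other well can be reached from $\mathcal W$, and hence from every state, at cost less than $F^\dagger-H(\mathcal W)+\varepsilon$, for any $\varepsilon>0$.

*Holding.* We claim that, for $4\varepsilon<h$, a chain started in $\Omega_\varepsilon$ stays in $\Omega_h$ for $e^{n(h-4\varepsilon)}$ rounds with probability tending to one.

Let $k$ be the number of cycles. Surround each cycle by an open set on which $H$ varies by less than $\varepsilon/k$, choosing the one around $\mathcal W$ inside $\Omega_\varepsilon$. No infinite path of zero cost avoids all these sets. By compactness, paths of some fixed length that avoid them have cost bounded below. So there is a $T$ such that any $T$ consecutive steps avoiding them cost at least $h$.

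By (P1), with high probability no such $T$ steps occur in the time considered. By descent and (P2), used with cost $\varepsilon/(2k)$, with high probability the chain also never spends $e^{n\varepsilon/k}$ consecutive rounds in $\Omega_h\setminus\Omega_\varepsilon$.

Suppose that both statements hold and that the chain leaves $\Omega_h$. Consider its path from the last preceding visit to $\Omega_\varepsilon$ up to the exit. The exit step has $F>H(\mathcal W)+h$. Whenever the path enters one of the open sets before that step, skip to its last visit to the same set before that step.

At most $k$ pieces remain. Each has at most $T+2$ steps, and their total cost is at least $h-2\varepsilon$. The times of the pieces can be chosen in $O(e^{n(h-4\varepsilon)}e^{n\varepsilon})$ ways. By (P1), the total probability is at most $e^{-n\varepsilon+o(N)}$, which proves the claim.

*Localization.* Take $\varepsilon$ small. A chain in $\Omega_h$ visits $\Omega_\varepsilon$ within $e^{n\varepsilon}$ rounds with high probability, by descent and (P2). By the holding claim, it then stays in $\Omega_{6\varepsilon}$ for $2e^{n\varepsilon}$ rounds. So $\lceil e^{n\varepsilon}\rceil$ rounds after being in $\Omega_h$, it is in $\Omega_{6\varepsilon}$ with high probability.

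*Part (a).* If there is one well, take $h$ so large that $\Omega_h$ is the whole space, and apply localization to the stationary chain. If there are two, let $\mathcal W$ be the lower one and $\mathcal W'$ the other. By crossing and (P2), from any initial state the chain reaches $\Omega_\varepsilon$ with high probability before the time
$$t=\big\lceil e^{n(F^\dagger-H(\mathcal W')+2\varepsilon)}\big\rceil.$$
For $h$ close to $F^\dagger-H(\mathcal W)$ and $\varepsilon$ small, the holding time exceeds $t$. So the chain is in $\Omega_h$ at time $t$ with high probability, and localization applies. By (7), the lower well is the fixed point for $\lambda<\lambda_c$ and the bursting cycle for $\lambda>\lambda_c$. The statement about $g_2$ follows from the shape of $\Lambda$.

*Part (b).* The staggered states form a compact subset of $\mathcal D$. The map preserves this set, because $u_t\le U(1)=b$ and
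$$c_{t+1}=\varphi(u_t)+u_{t-m}\le\varphi(b)+b=1.$$
The only cycle in it is the fixed point, which we now take as $\mathcal W$. By Lemma 2(i), compactness and (P1), with high probability the chain enters $\Omega_\varepsilon$ in a bounded time without leaving $\mathcal D$.

The holding claim, with $h$ close to $\lambda\Gamma$, gives the lower bound on $\tau_N$. Crossing and (P2) give the upper bound. Finally, $z_{t_N}\in\Omega_{6\varepsilon}$ with high probability. This follows from holding when $t_N\le2e^{n\varepsilon}$, and from holding followed by localization otherwise. ∎

### Avalanche statistics

We now show that the long-lived asynchronous state is an extended scaling region.

**Theorem 2.** *(a) In the setting of Theorem 1(b), consider the avalanche of a uniformly chosen stimulated node in round $t_N$. Its generation sizes converge in law to those of a Galton–Watson process with Poisson offspring of mean $c_*$. In particular, its size $S$ has the limiting law*
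$$P(S=k)=\frac{(c_*k)^{k-1}e^{-c_*k}}{k!}=\frac{1+O(1/k)}{c_*\sqrt{2\pi}}\,k^{-3/2}e^{-k/S_c},\qquad \frac1{S_c}=c_*-1-\log c_*.\tag{9}$$

*(b) Fix any $\lambda>1$. After the limit $N\to\infty$, let $m\eta\to0$ and $m^2\eta\to\infty$, and put $\delta=m\eta/(\lambda-1)$. Then eventually $\lambda_c<\lambda<\lambda_p$, and*
$$1-c_*\sim\delta,\qquad S_c\sim\frac2{\delta^2},\qquad \Gamma\sim\frac{2\delta^3}{3\lambda}.\tag{10}$$
*The branching ratios $c_\pm(g_2)$ of the stationary state stay bounded away from one.*

*Proof.* (a) By Theorem 1, $c_{t_N}\to c_*$ in probability. By (2), all but $o(N)$ nodes send total weight $c_*+o(1)$ into the pool $Q$. The starting node is uniform in $Q$ and independent of the links. If $r$ bounds the row sums of $w$, a given node lies in generation $k$ with probability at most $r^k/|Q|$. So with high probability the exceptional nodes are not met in any fixed number of generations.

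Since $\max w_{ij}\to0$, each node explored has an asymptotically Poisson number of new offspring, with mean $c_*$. Equation (9) is the Borel law for the total progeny, combined with Stirling's formula.

(b) From $\eta=-b-\log(1-b)$ we get $b\sim\sqrt{2\eta}$, so $\lambda_p\to\infty$. Let $\lambda'$ range over a compact subset of $(1,\infty)$. Put $c=c_*(\lambda')<1$ and $u=(\lambda'-c)/m$.

The equation $u=c(1-e^{-\eta-u})$ gives $1/c\le1+\eta/u$, so $c\to1$. It also gives $\eta=u(1-c)/c+O(u^2)$, where $u^2=o(\eta)$. Hence, uniformly in $\lambda'$,
$$1-c_*(\lambda')\sim\frac{m\eta}{\lambda'-1}.$$

Now $c_-(y)=1-y/2+O(y^2)$ and $\psi(1-x)=-1-x^2/2+O(x^3)$. At $y=s\delta$ with $0\le s\le3$, the integrand of (7) is therefore
$$\delta^2\Big(\frac12-\frac{s^2}8+o(1)\Big).$$
It changes sign, so $\lambda>\lambda_s$ and $g_1\sim2\delta$. Integration gives $E(g_1)\sim2\delta^3/3$, which proves (10).

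Finally, put $y_0=(\lambda-1)/2$. On $[0,y_0]$ the integrand tends uniformly to $\psi(c_-(y))+1$, which is negative for $y>0$. So eventually $g_1<y_0<g_2$ and $E(g_2)<0$. This shows that $\lambda>\lambda_c$ and that $g_2$ stays away from zero. ∎

No parameter has to take a special value in Theorem 2. Only a separation of scales is needed. The restriction on the initial state is also mild in this limit: it allows each past round up to $bN/\lambda$ firings, far more than the even share of order $N/m$.

### Symmetric networks

Now let $w$ be any symmetric matrix. An exploration from the stimulated nodes tests each pair in at most one direction. We may therefore use one variable per undirected edge without changing the law of $(C_t)$, and we do so. The avalanches are then the open clusters of $Q_t$ that contain a stimulated node.

Let $P_p$ be bond percolation on the whole network with probabilities $p_{ij}$. Define
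$$\mu(\omega)\propto P_p(\omega)\,\Pi(\omega),\qquad \Pi(\omega)=\prod_KW(|K|),\qquad W(k)=1+m(1-e^{-\eta k}),\tag{11}$$
where $K$ runs over the clusters of the edge set $\omega$. Given $\omega$, label the clusters independently. A cluster of size $k$ receives each of the labels $0,\dots,m$ with probability $(1-e^{-\eta k})/W(k)$. With the remaining probability $e^{-\eta k}/W(k)$ it is *silent*.

**Proposition 3.** *In the stationary state of a symmetric network, the avalanches of rounds $t,\dots,t+m$ are jointly distributed as the clusters labeled $0,\dots,m$.*

*Proof.* Let $v^\omega=\prod_{ij\in\omega}(e^{w_{ij}}-1)$. With sums over the edge sets inside $C$, define
$$\Phi(C)=\sum_\omega v^\omega,\qquad G(C)=\sum_\omega v^\omega\prod_K(1-e^{-\eta|K|}),\qquad \Psi(C)=e^{-\eta|C|}\Phi(C).$$
Then $R=G/\Phi$, and $\log\Phi(C)$ is the total edge weight inside $C$. So (1) equals $G(C)\Psi(Q\setminus C)/\Phi(Q)$.

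Give disjoint sets $C_0,\dots,C_{m-1}$ the law proportional to $\Phi(Q_m)\prod_{k<m}G(C_k)$. After one more round, the joint law is proportional to
$$\Psi\Big(V\setminus\bigcup_{k=0}^mC_k\Big)\prod_{k=0}^mG(C_k).\tag{12}$$
This is symmetric in the $q$ sets. Hence the last $m$ sets have the same law as the first $m$, and the law we chose is stationary.

Given the fired sets, the open edges inside them are independent between rounds, with laws proportional to the summands of $G$. Expanding $G$ and $\Psi$ in (12) gives the stated labeling. Summing over the labels of one cluster gives $q(1-e^{-\eta k})+e^{-\eta k}=W(k)$. ∎

Large clusters thus carry the weight $q=m+1$ of the Potts model, and their color is the round in which they fire. As $\eta\to\infty$, the measure $\mu$ becomes the usual random-cluster measure.

The standard comparison argument [18] still applies. We have
$$1\le \frac{W(k)W(l)}{W(k+l)}\le q,$$
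because $W-1$ is subadditive and $W$ increases to $q$. Given all other edges, $ij$ is therefore open with probability between $\hat p_{ij}=p_{ij}/(p_{ij}+q(1-p_{ij}))$ and $p_{ij}$. So $\mu$ lies stochastically between $P_{\hat p}$ and $P_p$.

Given $\omega$, we have $x_{t+1}-x_t=\sum_K|K|\xi_K$, where the $\xi_K\in\{0,\pm1\}$ are independent and symmetric. Write $\chi(p)$ for the mean of the increasing function $\sum_K|K|^2$ under $P_p$. Then
$$\frac{2(1-e^{-\eta})}q\,\chi(\hat p)\le\frac{2(1-e^{-\eta})}q\,\mathbb E_\mu\sum_K|K|^2\le \mathbb E(x_{t+1}-x_t)^2\le\chi(p).\tag{13}$$
On any symmetric network, macroscopic swings of activity thus occur if percolation at $\hat p$ has a giant cluster. They do not occur if percolation at $p$ has none.

### Oscillatory behavior on lattices

Let $V=\{1,\dots,L\}^d$ with $d\ge2$, and let nearest neighbors transmit with probability $p<1$. Write $p_c$ for the bond percolation threshold of $\mathbb Z^d$. In both theorems below the network is stationary, and $L\to\infty$ with $m,\eta,p$ fixed.

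**Theorem 4.** *If $p<p_c$, then $\mathbb E(x_{t+1}-x_t)^2=o(N^2)$. If $p>p_c$, there is a $\theta_0=\theta_0(d,p)>0$ such that, whenever $m\eta\le\theta_0$:*

*(a) $\liminf N^{-2}\,\mathbb E(x_{t+1}-x_t)^2>0$;*

*(b) with probability tending to one, throughout $\exp(L^{1/4})$ consecutive rounds, an avalanche touching every face of the box occurs exactly once every $m+1$ rounds.*

Define the *synchrony* $\kappa_L$ as the average of $qP(i,j\in C_t)$ over the edges $ij$. It is the probability that a random pair of neighbors fires together in a given block of $q$ rounds.

**Theorem 5.** *Let $0<\varepsilon<1/2$. If $m(1-e^{-\eta})$ is large enough, depending only on $d$ and $\varepsilon$, there is a $p_*\in(0,1)$ such that*
$$\limsup_L\kappa_L\le\varepsilon\quad\text{for }p<p_*,\qquad \liminf_L\kappa_L\ge1-\varepsilon\quad\text{for }p>p_*.$$

Both theorems are proved in the Appendix.

## Concluding Remarks

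In a well-mixed network under weak pulsed drive, refractoriness does produce critical avalanches over a wide range of couplings, as proposed in [4]. The critical state is the supercooled side of a first-order transition to periodic bursting. Equation (10) ties its lifetime to its scaling range, through $\Gamma\sim\frac{4\sqrt2}{3\lambda}S_c^{-3/2}$. A longer power law therefore comes with a lower barrier against synchronization. A large simulation from a staggered start will ordinarily not see the stationary state at all.

There is a suggestive link with random forests. As $m\to\infty$ with $m\eta=\theta$, the weight $W(k)$ tends to $1+\theta k$. Restricted to forests, (11) is then the arboreal gas in a field. For $d\ge3$ and vanishing field, that model has critical correlations throughout its low-temperature regime [19]. We have not used this analogy in the proofs.

Our results need independent transmission and a refractory period that outlasts the avalanches. They do not cover the undriven model of [4] or its thresholded exponent $\tau_S=1$. Theorem 2 takes $N\to\infty$ before the weak-drive limit. On lattices, the order of the transition under weak drive remains open. So does the conjecture, suggested by (11), that $m=1$ belongs to the Ising universality class.

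## Appendix: Dynamics of the system on lattices

### Proof of Theorem 4

For $p<p_c$ all clusters of $\mathbb Z^d$ are finite, so $\chi(p)=o(N^2)$ and (13) applies. Let $p>p_c$. Distances are in the sup norm, and $C$ denotes constants that depend only on $d$.

*Good cells.* Call a cube of side $2\ell$ *sound* if its open edges form a cluster touching all its faces, and no other cluster of diameter at least $\ell$. Under $P_p$, the probability that a cube is not sound decays exponentially in $\ell$ [20].

Cut every coordinate axis in the same way into intervals of length between $3\ell$ and $6\ell$. This partitions $V$ into cells indexed by a box. Two cells are adjacent if their indices are at distance one. Call a cell $x$ *good* if all cubes of side $2\ell$ contained in the union of the cells within distance two of $x$ are sound. The $P_p$-probability that a cell is bad is at most some $\varepsilon_\ell$ tending to zero.

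Sound cubes that differ by a unit shift have intersecting large clusters. So a good cell $x$ determines one cluster $K_x$ of $\omega$, which meets $x$. Adjacent good cells determine the same cluster. Any open path that starts in $x$ or in an adjacent cell, and travels distance $\ell$, belongs to $K_x$.

*A Peierls bound for $\mu$.* Let $\mathcal B$ be a connected component of bad cells. For a component $\mathcal H$ of its complement, let $\partial\mathcal H$ be the set of cells of $\mathcal H$ adjacent to $\mathcal B$. Such a boundary is connected in any graph whose cycle space is generated by triangles [21], and the graph of cells has this property. The cells of $\partial\mathcal H$ are good, so they determine one cluster $K_{\mathcal H}$.

Let $\mathcal H_0$ be a largest component, if there is any. The isoperimetric inequality in a box gives
$$|\mathcal H|\le C|\partial\mathcal H|^2\quad(\mathcal H\ne\mathcal H_0),\qquad\text{while}\qquad \sum_{\mathcal H}|\partial\mathcal H|\le3^d|\mathcal B|.\tag{14}$$

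Let $Y$ and $Y'$ be the unions of the cells within distance two and three of $\mathcal B$. Suppose a cluster meets $Y$ and contains a node of $\mathcal H$ outside $Y'$. Follow an open path from that node until it first enters $Y$. It enters in a cell adjacent to $\partial\mathcal H$, after traveling at least distance $\ell$. The cluster is therefore $K_{\mathcal H}$.

Obtain $\omega^Y$ from $\omega$ by opening all edges inside $Y$. This merges the clusters that meet $Y$, and the merged cluster has weight at least $W(|K_{\mathcal H_0}|)$. Take $\theta_0=(42\ell)^{-d}$. Since $W(k)\le1+\theta_0k$, the preceding paragraph and (14) give
$$\log\frac{\Pi(\omega)}{\Pi(\omega^Y)}\le\theta_0|Y'|+\sum_{\mathcal H\ne\mathcal H_0}\log(1+|\mathcal H|)\le C|\mathcal B|.$$
Here $|Y'|$ counts nodes, while $|\mathcal H|$ and $|\mathcal B|$ count cells.

Under $P_p$, the event that all cells of a fixed set $\mathcal B$ are bad is independent of $\omega^Y$. Also $\Pi(\omega^Y)\le\Pi(\omega)$ for every $\omega$. Cells with indices congruent modulo five are bad independently. Hence
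$$\mu(\mathcal B\text{ is a bad component})\le e^{C|\mathcal B|}\,\varepsilon_\ell^{\,|\mathcal B|/5^d}.$$
At most $C^k$ connected sets of $k$ cells contain a given cell. So the expected number of bad components of size $k$, per cell, is at most $\zeta^k$. We fix $\ell$ so that $\zeta$ is sufficiently small. Then, with probability at least $1-L^de^{-L^{1/3}}$, all bad components have fewer than $L^{1/3}$ cells. We work on this event.

*The spanning cluster.* Let $\overline{\mathcal B}$ be the complement of $\mathcal H_0(\mathcal B)$. It is connected, and $|\overline{\mathcal B}|\le C|\mathcal B|^2$ by (14). Choose $\mathcal B$ with $|\overline{\mathcal B}|$ maximal, and let $\mathcal G$ be the component of good cells that contains $\partial\mathcal H_0(\mathcal B)$. If no cell is bad, let $\mathcal G$ consist of all cells.

Let $\mathcal B'$ be another bad component adjacent to $\mathcal G$. The connected set $\overline{\mathcal B}\cup\mathcal G$ avoids $\mathcal B'$. By maximality it lies in $\mathcal H_0(\mathcal B')$, and so $\partial\mathcal H_0(\mathcal B')\subset\mathcal G$. Thus every component of the complement of $\mathcal G$ lies in $\overline{\mathcal B}$ or in some $\overline{\mathcal B'}$, and has $O(L^{2/3})$ cells.

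It follows that $\mathcal G$ meets every face of the box, and that every cluster touching all faces meets a cell of $\mathcal G$. So the cluster determined by $\mathcal G$ is the only one that touches all faces. The expected fraction of cells outside $\mathcal G$ is at most $C\sum_kk^2\zeta^k\le1/4$. This cluster therefore has mean size of order $N$, and (13) proves (a).

The spanning cluster is silent with probability at most $e^{-\eta L}$. By Proposition 3, a block of $q$ rounds contains exactly one spanning avalanche, except with probability $L^de^{-L^{1/3}}+e^{-\eta L}$. A union bound covers all blocks of $q$ consecutive rounds within the time $\exp(L^{1/4})$. If each of these blocks contains exactly one spanning avalanche, their spacing is exactly $q$. This proves (b). ∎

### Proof of Theorem 5

Put $M=W(1)$, which is large, and write $W(k)=Mh(k)$. Then $1\le h(k)\le k$. Put $z=M^{-1/d}p/(1-p)$. For $h\equiv1$ we would have the random-cluster model of [16,17]. The additional task is to absorb the nonlocal factors $h(|K|)$.

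*Contours.* We use the geometry of [17]. Call a face of the cubic lattice, of any dimension at least one, occupied if all its edges are open. The *ordered region* is the closed $1/4$-neighborhood of the occupied faces, and the rest of space is *disordered*. Components of the ordered region correspond to clusters with at least two nodes.

A *contour* $\gamma$ is a component of the boundary of the ordered region, with its two sides labeled. Its size $|\gamma|$ is the number of points at which it crosses lattice edges. The volume $|X|$ of a region $X$ is the number of edge midpoints in it. We use three geometric facts from [17].

- Configurations correspond bijectively to families of disjoint contours with matching labels.
- A contour has area at most $C|\gamma|$, and it encloses at most $C|\gamma|^2$ nodes and edge midpoints.
- At most $C^k$ contours of size $k$ meet or surround a given unit cube.

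If $N_1$ nodes are not isolated, then $2dN_1=2|\omega|+\sum_\gamma|\gamma|$. The weight in (11) is therefore proportional to
$$z^{|\omega|}\prod_\gamma\rho_0(\gamma)\prod_Kh(|K|).\tag{15}$$
Here $\rho_0(\gamma)=M^{-|\gamma|/(2d)}$, with an extra factor $M$ if the inner side of $\gamma$ is ordered. In that case $\gamma$ surrounds an open edge. It crosses each of the $2d-1$ lattice lines through the endpoints of that edge at least twice, so $|\gamma|\ge4d-2$. In both cases $\rho_0(\gamma)\le M^{-|\gamma|/(6d)}$.

For a region $X$, let $Z_{\rm o}(X)$ and $Z_{\rm d}(X)$ be the sums of (15) over matching families inside $X$ whose outermost region is ordered or disordered, respectively. The exponent of $z$ is the ordered volume in $X$, and the outermost region carries no factor $h$. The normalization of $\mu$ is $Z_{\rm d}(X_L)$, where $X_L=(\frac14,L+\frac34)^d$.

*Removing the nonlocal factors.* If the inner side of $\gamma$ is ordered, let $K$ be the cluster just inside it. Let $\bar h(\gamma)$ be the mean of $h(|K|)$ under the weights of $Z_{\rm o}(\operatorname{Int}\gamma)$. For all other contours put $\bar h=1$. Set $\rho=\rho_0\bar h$.

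Then $\rho(\gamma)$ depends only on $\gamma$ and $z$. It is translation invariant and continuous in $z$. Since $1\le\bar h\le C|\gamma|^2$, we have $\rho(\gamma)\le e^{-(\tau+2)|\gamma|}$, where $\tau\to\infty$ as $M\to\infty$.

Now sum over everything inside the outermost contours. Each contributes exactly $\rho(\gamma)Z_{\rm in}(\operatorname{Int}\gamma)$, where "in" is its inner label. Define the activity
$$\alpha(\gamma)=\rho(\gamma)\,\frac{Z_{\rm in}(\operatorname{Int}\gamma)}{Z_{\rm out}(\operatorname{Int}\gamma)}.$$
Iterating inward gives $Z_{\rm d}(X)=\Xi_{\rm d}(X)$ and $Z_{\rm o}(X)=z^{|X|}\Xi_{\rm o}(X)$. Here $\Xi_\#$ sums $\prod\alpha(\gamma)$ over families of disjoint contours that all have outer label $\#$. The outermost contours have the same law in both representations.

*Coexistence.* Following the truncation method of Pirogov–Sinai theory [22], replace $\alpha(\gamma)$ by $\min\{\alpha(\gamma),e^{-\tau|\gamma|}\}$, and call the resulting sums $\tilde\Xi_\#$. For large $\tau$, the cluster expansion [23] gives numbers $s_\#(z)\in[-\frac14,\frac14]$, continuous in $z$, with
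$$\big|\log\tilde\Xi_\#(\operatorname{Int}\gamma)-s_\#|\operatorname{Int}\gamma|\,\big|\le|\gamma|.\tag{16}$$
The same holds for $X_L$, with error $O(L^{d-1})$. By the intermediate value theorem, there is a $z_*\in(\frac12,2)$ with $\log z_*+s_{\rm o}=s_{\rm d}$.

At $z_*$ no activity is truncated. Indeed, suppose this holds for all contours inside $\gamma$. Then (16) gives
$$\alpha(\gamma)\le\rho(\gamma)e^{2|\gamma|}\le e^{-\tau|\gamma|},$$
and induction on the interior proves the claim.

So at $z_*$ a given contour is outermost with probability at most $e^{-\tau|\gamma|}$. The mean fraction of open edges is then at most $\varepsilon'$ under $Z_{\rm d}$ and at least $1-\varepsilon'$ under $Z_{\rm o}$, where $\varepsilon'\to0$ as $M\to\infty$.

*The jump.* Both $\log Z_{\rm d}$ and $\log Z_{\rm o}$ are convex in $\log z$, with derivative equal to the mean number of open edges. For $z<z_*$, the mean edge density under $\mu$ is therefore at most $\varepsilon'+o(1)$.

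For $z>z_*$, let $\gamma_L$ be the contour of the fully open box. Then $Z_{\rm d}(X_L)\ge\rho_0(\gamma_L)Z_{\rm o}(\operatorname{Int}\gamma_L)$. At $z_*$, the logarithms of the two sides differ by $O(L^{d-1})$, by (16). Convexity of $\log Z_{\rm o}$ now gives
$$\log\frac{Z_{\rm d}(X_L;z)}{Z_{\rm d}(X_L;z_*)}\ge(1-\varepsilon')\,dN\log\frac z{z_*}-O(L^{d-1}).$$
By convexity of $\log Z_{\rm d}$, the mean edge density under $\mu$ is at least $1-\varepsilon'-o(1)$.

Finally we apply Proposition 3. The endpoints of an open edge fire together unless their cluster is silent, which has probability at most $1/M$. An isolated node shares its label with a given neighbor with probability at most $1/q\le1/M$. Hence
$$\kappa_L\ge1-\varepsilon'-\frac1M-o(1)\quad(z>z_*),\qquad \kappa_L\le C\varepsilon'+\frac1M+o(1)\quad(z<z_*).$$
Since $z$ increases with $p$, the theorem follows. ∎
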